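\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{Exact Conditions for the Switch Structure of Optimal Multicast Scheduling over Nonuniform Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multicast serves all pending requests for a content, at a power set by the worst requesting user. Zhou, Cui and Tao showed that the average cost optimal scheduler has a switch structure under uniform channels and a partial one under nonuniform channels. The effect of a request from a new worst user was left open. We settle this case for bounded i.i.d.\ arrivals and finite request counters. We give an explicit condition on a content that is necessary and sufficient for its scheduling to be of threshold type in each of its queues, whatever the other contents are. When the condition fails, an additional request can make it suboptimal to serve the content, and we find the largest possible length of the resulting gap. For a content with a positive request rate, whose counters are large relative to the states considered, we determine all pairs of states between which its optimality is inherited in every network. We also show that switch curves need not be non-decreasing with three contents, and we extend the necessary and sufficient condition to arrivals modulated by a finite ergodic Markov chain.
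\end{abstract}

\section{Introduction}
Wireless traffic is concentrated on popular contents. A base station (BS) can cache these contents and answer many requests with one multicast. Waiting for more requests saves power and backhaul traffic, but adds delay. The resulting scheduling problem is a Markov decision process (MDP) with a very large state space, so it is useful to know which decisions can be inferred from others.

Threshold rules for batch service go back to \cite{deb}. Symmetric parallel queues are treated in \cite{xia}, and a broadcast server with two queues in \cite{gummadi}. In \cite{huang}, the delay-energy tradeoff for multicasting a single message is studied by optimal stopping. Reference \cite{li} applies reinforcement learning to several messages and channels. For a different model, with energy harvesting transmitters, \cite{sayedana} shows that optimal policies need not be monotone.

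The closest work is that of Zhou, Cui and Tao \cite{zct}, whose model we adopt. Under uniform channels, a content that is optimal to serve stays optimal when it gains a request \cite[Theorem 1]{zct}. Under nonuniform channels, this is proved only when the request does not change the worst requesting user \cite[Theorem 2]{zct}, and the remaining case is stated as unknown \cite[Remark 3]{zct}. The threshold results of \cite{hetnet} for heterogeneous networks use powers that do not depend on the pending requests, so this case does not arise there. To our knowledge it has remained open. It presents two difficulties.

$\bullet$ \textbf{Sufficiency:} A request from a new worst user raises both the cost of waiting and the cost of serving. Monotonicity of the value function cannot decide between these effects, and a quantitative bound on its increments is needed.

$\bullet$ \textbf{Necessity:} To show that a bound is exact, one needs optimal policies of MDPs with arbitrary arrival laws and power levels. These generally have no closed form.

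In this paper, we handle both difficulties through a one-step look-ahead index. Such look-ahead is classical in monotone optimal stopping \cite{crs}, and we also use standard coupling and drift arguments. The key construction is a second content that makes any prescribed threshold on the index exactly optimal. For bounded i.i.d.\ arrivals and finite counters, we obtain the following results.
\begin{enumerate}
\item Along each queue of a content, the set of states where the content is optimal has at most one gap. We find the largest length of this gap over all networks containing the content (Theorem~\ref{thm:gap}).
\item We characterize the contents that have a full switch structure in every network (Theorem~\ref{thm:iff}). Together, these two results contain Theorems 1 and 2 of \cite{zct}.
\item For a content with a positive request rate and sufficiently large counters, we compare arbitrary states of bounded size. Two scalar inequalities describe exactly when optimality passes from one state to another in every network (Theorem~\ref{thm:order}).
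\item The monotonicity of two-content switch curves \cite[Lemma 4]{zct} extends to nonuniform channels under our condition. It fails for three contents, even with uniform channels (Proposition~\ref{prop:curve}).
\end{enumerate}
Theorem~\ref{thm:markov} extends the second result to Markov-modulated arrivals. Table~\ref{tab} collects the notation.

\begin{table}[t]
\centering
\caption{Main notation}\label{tab}
\begin{tabular}{|c|l|}
\hline
$x,y$ & local states of a fixed content $u$\\ \hline
$z$ & state of the other contents\\ \hline
$d(x)$, $\kappa(x)$ & number of requests, worst requesting user\\ \hline
$c(x)$ & cost of serving $u$ in local state $x$\\ \hline
$x\oplus A$ & local state after one slot without service\\ \hline
$V$, $J$ & value function, state-action cost function\\ \hline
$G_v$ & advantage of serving $u$ over serving $v$\\ \hline
$I(x)$ & look-ahead index\\ \hline
\end{tabular}
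\end{table}

\section{Network Model}
There are one BS, $K$ users and $M\ge2$ contents. Slots are indexed by $t=0,1,\dots$.

\subsection{Service Model}
Users are numbered from the best channel to the worst. Reaching user $k$ with content $m$ takes power $p(m,k)$, which is non-decreasing in $k$. Scheduling $m$ when nobody has requested it takes power $p(m,0)$, for which we allow any value in $[0,p(m,1)]$. The fetching cost $f(m)\ge0$ is zero for cached contents. With weights $w_f,w_p>0$, put
\[
c_{m,j}\triangleq w_ff(m)+w_pp(m,j),\qquad 0\le j\le K.
\]
In the uniform case, $c_{m,j}$ does not depend on $j$.

\subsection{Request Model}
The arrival matrices $(A_{m,k}(t))$ are i.i.d.\ over slots, with at most $\bar a$ requests in total per slot. Entries of the same matrix may be dependent. All our counterexamples have arrivals that are independent across contents, as assumed in \cite{zct}.

Queue $(m,k)$ is a counter with finite limit $N_{m,k}\ge1$. The \emph{local state} of content $m$ is $\Q_m=(Q_{m,k})_k$. For a local state $x$ and an arrival vector $a$, let
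\begin{gather*}
d(x)\triangleq\textstyle\sum_kx_k,\qquad \kappa(x)\triangleq\max\{k: x_k>0\},\\
(x\oplus a)_k\triangleq\min\{x_k+a_k,N_{m,k}\},
\end{gather*}
with $\kappa(0)=0$. Thus $\kappa(x\oplus a)=\max\{\kappa(x),\kappa(a)\}$. We also write $d(\cdot)$ for the total number of requests of several contents. Vector inequalities are componentwise, and $e_k$ is the $k$-th unit vector.

One content $u$ is served in each slot. The next state $\Q'$ is given by $\Q'_u=0\oplus A_u$ and $\Q'_m=\Q_m\oplus A_m$ for $m\ne u$.

\section{Problem Formulation and Optimality Equation}
Serving $u$ in state $\Q$ costs $g(\Q,u)\triangleq d(\Q)+c_{u,\kappa(\Q_u)}$. The objective is to minimize
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[g(\Q(t),u(t))].
\]

\begin{lemma}[Bellman Equation, cf.\ \cite{zct}]\label{lem:bell}
There are a scalar $\theta$ and a function $V$ such that, for all $\Q$,
\begin{equation}\label{bell}
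\theta+V(\Q)=\min_uJ(\Q,u),
\end{equation}
where $J(\Q,u)\triangleq g(\Q,u)+\E[V(\Q')]$. For any solution, $\theta$ is the minimum average cost, and every stationary policy attaining the minimum in \eqref{bell} achieves it.
\end{lemma}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

We call such a policy \emph{greedy}, and call a minimizing action \emph{optimal at $\Q$}. All results below, including the counterexamples, hold for every solution $V$.

From now on, fix a content $u$ and write $\Q=(x,z)$, where $x=\Q_u$. Abbreviate $A=A_u$, $N_k=N_{u,k}$ and $c(x)=c_{u,\kappa(x)}$. A \emph{network containing $u$} is any network in which one content has this arrival law, these counters and these costs. For $v\ne u$, let
\[
G_v(x,z)\triangleq J(x,z,v)-J(x,z,u).
\]
Then $u$ is optimal exactly when $G_v\ge0$ for all $v\ne u$.

\section{Optimality Properties for Arbitrary Counters}
In this section, we bound the increments of $G_v$, construct a network that attains the bound, and deduce the structure of the optimal policy.

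\subsection{Look-Ahead Index}
For $0\le k\le K$, define the non-decreasing function
\[
\phi(k)\triangleq\sum_{i=1}^k(c_{u,i}-c_{u,i-1})\Pr[\kappa(A)\ge i].
\]
The \emph{look-ahead index} is the expected cost of postponing the service of $u$ by one slot:
\begin{align}
I(x)&\triangleq\E[(d+c)(x\oplus A)]-c(x)\nonumber\\
&=\E[d(x\oplus A)]+\phi(K)-\phi(\kappa(x)).\label{index}
\end{align}
In particular, $d(x)\le I(x)\le d(x)+\bar a+c_{u,K}$.

To compare $(x,z)$ with $(y,z)$, we give both states the same arrivals and actions. For $v\ne u$, the \emph{$v$-successors} of $(x,y,z)$ are the triples $(x\oplus A,y\oplus A,z')$ that have positive probability when $v$ is served. For a greedy policy $\mu$, a set $\T$ of triples is \emph{$\mu$-closed} if it contains the $\mu(y,z)$-successors of each of its members with $\mu(y,z)\ne u$.

\begin{lemma}[Comparison of States]\label{lem:comp}
Let $\T$ be $\mu$-closed. Assume that either (a) $x\le y$ throughout $\T$, or (b) for every $(x,y,z)\in\T$, policy $\mu$ started at $(y,z)$ eventually serves $u$ with positive probability.

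1) If a function $\ell$ satisfies
\begin{multline}\label{sub}
\ell(x,y)\le d(y)-d(x)\\+\min\{c(y)-c(x),\,\E[\ell(x\oplus A,y\oplus A)]\}
\end{multline}
on $\T$, then $V(y,z)-V(x,z)\ge\ell(x,y)$ on $\T$.

2) Suppose that $I(y')\ge I(x')$ for all $(x',y',z')\in\T$. If $\T$ contains all $v$-successors of a triple $(x,y,z)$, then
\begin{equation}\label{adv}
G_v(y,z)-G_v(x,z)\ge I(y)-I(x).
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

Apply Part 1 with $\ell=d(y)-d(x)$ to all triples with $x\le y$, one content at a time. This gives
\begin{equation}\label{mono}
V(\tilde\Q)-V(\Q)\ge d(\tilde\Q)-d(\Q)\quad\text{if }\tilde\Q\ge\Q.
\end{equation}

Next, we show that \eqref{adv} can hold with equality for all pairs at once.

\begin{definition}[Companion Content]
A $(B,F,N)$-companion is a content requested only by user 1, exactly $B$ times in each slot. Its counter limit is $N\ge B$, and serving it to user 1 costs $F>0$.
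\end{definition}

In the network formed by $u$ and a companion, we consider only states in which the unused queues of the companion are empty. Then $z$ is an integer, and we write $G$ for $G_v$. Put
\[
b\triangleq\E[(d+c)(0\oplus A)],\quad \psi(r)\triangleq r+\E[(r-I(0\oplus A))^+].
\]

\begin{lemma}[Realization of Every Index Threshold]\label{lem:real}
Let $r\in\mathbb R$, let $B\ge\max\{1,1+\psi(r)\}$ be an integer, and set $F=3B+b-\psi(r)$. In the network formed by $u$ and a $(B,F,3B)$-companion, every $x$ satisfies $G(x,B)>0$ and
\[
G(x,2B)=G(x,3B)=I(x)-r.
\]
\end{lemma}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

The companion is never served twice in a row. The only choice is therefore whether to serve $u$ now or in the next slot, which is what $I$ measures.

\subsection{Structure of Optimal Policy}
Fix a user $k$ and a local state $x$ with $x_k=0$. Define
\[
\mathcal S(z)\triangleq\{0\le q\le N_k: u\text{ is optimal at }(x+qe_k,z)\}.
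\]
Let $h$ be the least $q\in\{1,\dots,N_k\}$ such that
\begin{equation}\label{h}
\E[\min\{q,(N_k-A_k)^+\}]\ge\phi(k)-\phi(\kappa(x)),
\end{equation}
and let $h=N_k+1$ if there is none. Intervals below consist of integers, and $[N_k+1,N_k]$ is empty.

\begin{theorem}[Switch Structure with One Gap]\label{thm:gap}
1) In every network containing $u$ and for every $z$, either $\mathcal S(z)=[s,N_k]$ for some $0\le s\le N_k+1$, or
\[
\mathcal S(z)=\{0\}\cup[s,N_k]\quad\text{for some }2\le s\le h.
\]
2) There are a two-content network containing $u$ and a state $z$ such that $\mathcal S(z)=\{0\}\cup[h,N_k]$, with a unique optimal action at each state $(x+qe_k,z)$.
\end{theorem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

The largest possible gap thus has exactly $h-1$ states. If $k<\kappa(x)$, then $h=1$, and if $0\notin\mathcal S(z)$, there is no gap either. These are the two cases of \cite[Theorem 2]{zct}.

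We say that $u$ has a \emph{full switch structure} if its optimality at $(x,z)$ implies its optimality at $(y,z)$ for all $y\ge x$.

\begin{theorem}[Criterion for Full Switch Structure]\label{thm:iff}
Content $u$ has a full switch structure in every network containing it if and only if
\begin{equation}\label{crit}
\phi(k)\le\Pr[A_k<N_k]\quad\text{for all }k=1,\dots,K.
\end{equation}
In that case, each $G_v(x,z)$ is non-decreasing in $x$. If $A_k<N_k$ almost surely for all $k$, then \eqref{crit} is equivalent to
\begin{equation}\label{simple}
w_p\big(\E[p(u,\kappa(A))]-p(u,0)\big)\le1.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\begin{remark}
In the uniform case $\phi=0$, and we recover \cite[Theorem 1]{zct}. In general, \eqref{simple} compares the extra power needed for one slot of arrivals with the cost of delaying one request. If the former is larger, the BS may hurry to transmit before a weak user arrives. That incentive disappears once the user has arrived. A particular network can still have a full switch structure when \eqref{crit} fails.
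\end{remark}

\begin{remark}
If only nonempty local states are compared, the same proof gives \eqref{crit} with $\phi(k)-\phi(1)$ on the left, and $p(u,0)$ plays no role. In the two-user simulations of \cite{zct}, this condition reads $2w_pP_u\le1$, where $P_u$ is the popularity of $u$.
\end{remark}

The gap is not confined to transient states.

\begin{example}
Let $K=2$, $N_1=N_2=4$, $c_{u,0}=c_{u,1}=2$ and $c_{u,2}=8$. Let $A_1,A_2$ be independent Bernoulli$(1/2)$ variables. Then $I(1,q)=5,3,4,5,11/2$ for $q=0,\dots,4$. For $r=9/2$, we have $b=6$ and $\psi(r)=45/8$, so Lemma~\ref{lem:real} applies with $B=7$ and $F=171/8$. For $z\in\{14,21\}$, content $u$ is served at $(1,0)$, $(1,3)$ and $(1,4)$, but not at $(1,1)$ or $(1,2)$.

Consider any stationary policy with average cost $\theta$ from the empty state. On each recurrent class that it reaches, the stationary mean of $J(\Q,\cdot)-\min_mJ(\Q,m)$ is zero, so it uses only optimal actions there. Since $G(x,B)>0$, it serves $u$ somewhere in the class. The class then contains both local states $(1,0)$ and $(1,1)$, with the same $z\in\{14,21\}$. Hence no optimal stationary policy is monotone.
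\end{example}

\subsection{Monotonicity of Switch Curves}
As in \cite{zct}, the switch curve $s_{u,k}$ is the least value of $Q_{u,k}$ at which $u$ is optimal, viewed as a function of all other queues. It is infinite if there is no such value.

\begin{proposition}[Two and Three Contents]\label{prop:curve}
1) If $M=2$ and both contents satisfy \eqref{crit}, then $s_{u,k}$ is non-increasing in the other queues of $u$ and non-decreasing in the queues of the other content.

2) There is a uniform network with $M=3$, $K=1$ and positive request rates in which the only optimal action is $3$ at $(4,1,9)$ and $1$ at $(4,3,9)$. In this network, the switch curve of content 1 is not non-decreasing in $Q_2$.
\end{proposition}
\begin{IEEEproof}See Appendix E.\end{IEEEproof}

\section{Optimality Properties for Large Counters}
In this section, we compare local states that need not be ordered componentwise. We first show that large counters never overflow under a greedy policy.

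\begin{lemma}[Bounded Trajectories]\label{lem:bound}
There is a constant $C\ge1$, depending on the arrival law and service costs of the network but not on its counters, with the following property. If $V(\mathbf 0)=0$, then
\[
d(\Q)\le V(\Q)\le C(1+d(\Q)).
\]
Moreover, under every greedy policy, almost surely
\[
d(\Q(t))\le C(1+d(\Q(0)))\quad\text{for all }t.
\]
\end{lemma}
\begin{IEEEproof}See Appendix F.\end{IEEEproof}

For $x,y\in\mathbb Z_+^K$, write $x\sqsubseteq y$ if
\begin{equation}\label{order}
\begin{split}
d(x)&\le d(y)\quad\text{and}\\
d(x)-\phi(\kappa(x))&\le d(y)-\phi(\kappa(y)).
\end{split}
\end{equation}

\begin{theorem}[Exact Order of Local States]\label{thm:order}
Suppose that $\Pr[A\ne0]>0$.

1) Fix the arrival law and service costs of a network, and a number $D$. There is $N^*$ such that, if $N_k\ge N^*$ for all $k$, then
\[
G_v(y,z)\ge G_v(x,z)\quad\text{for all }v\ne u
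\]
whenever $x\sqsubseteq y$ and $d(y)+d(z)\le D$. The counters of the other contents are arbitrary.

2) If $x\not\sqsubseteq y$, there is a fixed companion with the following property. For all sufficiently large $N_1,\dots,N_K$, it has a state $z$ such that $u$ is the only optimal action at $(x,z)$ and is not optimal at $(y,z)$.
\end{theorem}
\begin{IEEEproof}See Appendix G.\end{IEEEproof}

\begin{remark}
With $D=C$, Part 1 covers every state that a greedy policy visits from the empty state. Within the range of Part 1, suppose that $u$ is optimal with $n$ requests and worst user $j$. Then, for the same $z$, it is optimal with worst user $k$ and at least $n+(\phi(k)-\phi(j))^+$ requests, however these are distributed among the users. By Part 2, no other pair of local states admits such an implication in all networks.
\end{remark}

\section{Extension to Markov-Modulated Request Arrivals}
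Let $\xi(t)$ be an observed, finite, irreducible and aperiodic Markov chain. Given the past, let the joint law of $\xi(t+1)$ and the bounded arrivals of slot $t$ depend only on $\xi(t)$. Taking $\xi$ to be the arrival matrix gives the model of \cite[Section IX]{zct}. The state is now $(x,z,\xi)$. Define $\phi_\xi$, $I(x,\xi)$ and $b(\xi)$ as before, using the conditional expectation $\E_\xi$. The full switch structure now compares states with equal $(z,\xi)$.

\begin{theorem}[Criterion under Markov Modulation]\label{thm:markov}
The Bellman equation has a solution. Content $u$ has a full switch structure in every $\xi$-modulated network containing it if and only if
\begin{equation}\label{mcrit}
\phi_\xi(k)\le\Pr[A_k<N_k\mid\xi]\quad\text{for all $k$ and $\xi$}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix H.\end{IEEEproof}

\section{Conclusion}
The case left open in \cite{zct} can break the switch structure, even at recurrent states. We have determined which contents allow this in some network, and how long the gap can be. For requested contents with large counters, \eqref{order} describes all implications between two local states that hold in every network. We have not classified all pairs of states for small counters, where overflow matters.

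\section*{Appendix A: Proof of Lemma~\ref{lem:bell}}
We use the standard vanishing discount argument. Let $V_\beta\ge0$ be the optimal $\beta$-discounted cost. Costs and transitions are monotone in the state, so $V_\beta(\Q)\ge V_\beta(\mathbf0)$.

Call a queue \emph{active} if it receives requests with positive probability. Starting from $\Q$, serve every content once. This empties the inactive queues permanently. Then imitate an optimally controlled copy that starts empty and sees the same arrivals. Once an active queue $(m,k)$ has received $N_{m,k}$ further requests, it agrees in the two copies, because it has been emptied in both or filled in both. This takes finite expected time, and stage costs are bounded. Hence $V_\beta(\Q)-V_\beta(\mathbf0)$ is bounded uniformly in $\beta$.

Along a subsequence $\beta\uparrow1$, the pair $((1-\beta)V_\beta(\mathbf0),V_\beta-V_\beta(\mathbf0))$ converges, and its limit solves \eqref{bell}. The remaining claims follow by summing \eqref{bell} along a trajectory, since $V$ is bounded.

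\section*{Appendix B: Proof of Lemma~\ref{lem:comp}}
Let $L(x,y)\triangleq(d+c)(y)-(d+c)(x)$, and let primes denote a random successor. The queue dynamics give
\begin{equation}\label{Ju}
J(y,z,u)-J(x,z,u)=L(x,y)
\end{equation}
and, for $v\ne u$,
\begin{multline}\label{Jv}
J(y,z,v)-J(x,z,v)=d(y)-d(x)\\+\E[V(y',z')-V(x',z')].
\end{multline}
Also, by \eqref{bell}, with $m=\mu(y,z)$,
\[
V(y,z)-V(x,z)\ge J(y,z,m)-J(x,z,m).
\]

For Part 1, put $\delta(x,y,z)=V(y,z)-V(x,z)-\ell(x,y)$. Suppose that the minimum of $\delta$ over the finite set $\T$ is negative, and let $\T_0$ be the set of minimizers. If $\mu(y,z)=u$, then $\delta\ge0$ by \eqref{sub} and \eqref{Ju}. So $\mu(y,z)\ne u$ on $\T_0$, and there \eqref{Jv} yields
\begin{multline*}
\delta(x,y,z)\ge\E[\delta(x',y',z')]\\+\big\{d(y)-d(x)+\E[\ell(x',y')]-\ell(x,y)\big\}.
\end{multline*}
The term in braces is nonnegative by \eqref{sub}. By minimality it vanishes, and all successors belong to $\T_0$. Thus $\mu$ never serves $u$ from $\T_0$, which contradicts (b).

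Under (a), follow a sequence of arrivals that fills every active queue of $u$. We reach a triple in $\T_0$ with $x'=x$ and $y'=y$ almost surely. The vanishing term then equals $d(y)-d(x)$, so $x=y$. But $\delta(x,x,z)=-\ell(x,x)\ge0$ by \eqref{sub}, a contradiction.

For Part 2, note that
\[
\E[L(x',y')]-c(y)+c(x)=I(y)-I(x).
\]
Hence $\ell=L$ satisfies \eqref{sub} on $\T$. Subtract \eqref{Ju} from \eqref{Jv} and apply Part 1 to the successors. This gives \eqref{adv}.

\section*{Appendix C: Proof of Lemma~\ref{lem:real}}
We first record identities valid for any $(B,F,N)$-companion. Define
\begin{align*}
H(x)&\triangleq F-c(x)+\E[V(x\oplus A,B)],\\
R(z)&\triangleq\E[V(0\oplus A,\min\{z+B,N\})].
\end{align*}
For $z\ge1$, we have
\begin{align}
G(x,z)&=H(x)-R(z),\label{sep}\\
\theta+V(x,z)&=(d+c)(x)+z+R(z)\nonumber\\&\qquad+\min\{G(x,z),0\}.\label{VG}
\end{align}
Substituting \eqref{VG} with $z=B$ into $H$ gives
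\begin{multline}\label{rec}
G(x,B)=I(x)+B+F-\theta\\+\E[\min\{G(x\oplus A,B),0\}].
\end{multline}

Now let $N=3B$. Then $R(2B)=R(3B)$, so $G(x,2B)=G(x,3B)$, and \eqref{VG} gives $V(x,3B)=V(x,2B)+B$. It follows that
\[
R(2B)=R(B)+B,\qquad G(x,2B)=G(x,B)-B.
\]
Average \eqref{VG} at $z=2B$ over $x=0\oplus A$. The left side becomes $\theta+R(B)$. With $\sigma\triangleq\theta-F$, we obtain
\begin{equation}\label{sig}
\sigma=b+3B-F+\E[\min\{G(0\oplus A,2B),0\}].
\end{equation}
By the choice of $F$ and $B$, this implies $\sigma\le\psi(r)\le B-1$.

Let $\gamma=\min_xG(x,B)$. Since $I\ge0$, equation \eqref{rec} gives $\gamma\ge1+\min\{\gamma,0\}$, and hence $\gamma\ge1$. The last term of \eqref{rec} therefore vanishes, and $G(x,2B)=I(x)-\sigma$. Equation \eqref{sig} now reads $\psi(\sigma)=\psi(r)$. As $\psi$ is strictly increasing, $\sigma=r$.

\section*{Appendix D: Proofs of Theorems~\ref{thm:gap} and~\ref{thm:iff}}
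By \eqref{index}, if $x'_k=0$ and $1\le q\le N_k$, then
\begin{multline}\label{inc}
I(x'+qe_k)-I(x')=\E[\min\{q,(N_k-A_k)^+\}]\\-\big(\phi(k)-\phi(\kappa(x'))\big)^+.
\end{multline}
Let $\T$ consist of all triples $(x',y',z')$ of the following two kinds:
\begin{itemize}
\item[(i)] $x'\le y'$ and $\kappa(x')=\kappa(y')$;
\item[(ii)] $y'=x'+he_k$ and $\kappa(x)\le\kappa(x')<k$, provided that $h\le N_k$.
\end{itemize}
Successors of triples of kind (i) are of kind (i). A successor of a triple of kind (ii) is of kind (i) if $\kappa(A)\ge k$. Otherwise $A_k=0$, and the successor is of kind (ii). So $\T$ is closed under every action $v\ne u$.

We have $I(y')\ge I(x')$ on $\T$. For kind (i) this follows from \eqref{index}, and for kind (ii) from \eqref{h} and \eqref{inc}. Lemma~\ref{lem:comp}, under assumption (a), gives $G_v(y',z')\ge G_v(x',z')$ on $\T$.

Consequently, if $q\in\mathcal S(z)$ and $1\le q<N_k$, then $q+1\in\mathcal S(z)$. If $h\le N_k$, then $(x,x+he_k,z)\in\T$, so $0\in\mathcal S(z)$ implies $h\in\mathcal S(z)$. This proves Part 1 of Theorem~\ref{thm:gap}.

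By \eqref{h} and \eqref{inc}, $I(x+qe_k)<I(x)$ for $1\le q<h$, and $I(x+qe_k)\ge I(x)$ for $h\le q\le N_k$. Choose $r<I(x)$ larger than all values in the first group. Lemma~\ref{lem:real} with $z=2B$ proves Part 2.

For Theorem~\ref{thm:iff}, observe that $h=1$ exactly when
\[
\Pr[A_k<N_k]\ge\phi(k)-\phi(\kappa(x)).
\]
This holds for all $x$ and $k$ if and only if \eqref{crit} holds, as $x=0$ is the most restrictive case. Under \eqref{crit}, the argument above shows that no unit increase of $x$ decreases $G_v$. If \eqref{crit} fails, Part 2 of Theorem~\ref{thm:gap} gives a network with a gap. Finally, $\phi$ is non-decreasing and $\phi(K)$ equals the left side of \eqref{simple}, which proves the last claim.

\section*{Appendix E: Proof of Proposition~\ref{prop:curve}}
For Part 1, apply Theorem~\ref{thm:iff} to both contents. The difference $J(\Q,2)-J(\Q,1)$ is non-decreasing in $\Q_1$ and non-increasing in $\Q_2$, and the claim follows.

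For Part 2, let all counters be 15 and all service costs be equal. Subtracting a constant, we may take the costs to be zero. Content 3 receives three requests per slot. Contents 1 and 2 independently receive one request with probability $\epsilon$, and none otherwise. Normalize $V(\Q^\circ)=0$, where $\Q^\circ=(0,0,3)$.

First, let $\epsilon=0$, so that $\theta=3$. After slot 0, the excess cost $d(\Q(t))-3$ is zero at $\Q^\circ$ and at least one elsewhere. Since $V$ is bounded, greedy trajectories reach $\Q^\circ$. By \eqref{bell}, $V$ is therefore the least total excess cost of reaching $\Q^\circ$.

Start from $(4,n,9)$ with $n\in\{1,3\}$. It suffices to serve contents 1 and 2 once each, in slots $t_1\ne t_2$, and content 3 in all other slots. The total excess after slot 0 is $4t_1+nt_2+e$, where
\[
e=\begin{cases}
21,&\{t_1,t_2\}=\{0,1\},\\
12,&\{t_1,t_2\}=\{0,t\},\ t\ge2,\\
9,&\{t_1,t_2\}=\{t,t+1\},\ t\ge1,\\
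6,&\text{otherwise}.
\end{cases}
\]
The minima for first actions $1,2,3$ are $12+2n$, $20$ and $10+3n$. They equal $(14,20,13)$ for $n=1$ and $(18,20,19)$ for $n=3$, which gives the stated actions.

Next, let $\epsilon>0$ be small. Every successor state is at least $\Q^\circ$, so \eqref{bell} and \eqref{mono} give $V\ge-\theta\ge-45$. Serving $1,2,3$ in turn costs at most 135 and leads to $\Q^\circ$ with probability at least $1/2$. Hence $\max V\le135+\frac12\max V$. The solutions $(\theta,V)$ are thus bounded as $\epsilon\to0$, and each limit point solves \eqref{bell} for $\epsilon=0$. The strict inequalities above therefore persist for all sufficiently small $\epsilon$. By Theorem~\ref{thm:iff}, the switch curve of content 1 is then at least 5 at $(Q_2,Q_3)=(1,9)$ and at most 4 at $(3,9)$.

\section*{Appendix F: Proof of Lemma~\ref{lem:bound}}
All constants $C_i$ and $D_i$ below are independent of the counters, of $V$ and of the greedy policy $\mu$. By \eqref{mono}, $V(\Q)\ge d(\Q)$. Cyclic service shows that
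\[
0\le\theta\le\bar\theta\triangleq M\bar a+\max_mc_{m,K}.
\]
Thus, under $\mu$,
\begin{equation}\label{drift}
\E[V(\Q')]\le V(\Q)+\bar\theta-d(\Q).
\end{equation}

\emph{Step 1: Coupling.} Run $\mu$ from $\Q$. For an active queue $i$, let $\tau_i$ be the first $t\ge0$ at which this queue is full or its content has been served in an earlier slot. Let $\tilde\Q\ge\Q$ have at most $M\bar a$ additional requests, all in active queues. Give a copy started at $\tilde\Q$ the same arrivals and actions. The stage costs differ by at most $\bar\theta$, and the copies agree from time $\max_i\tau_i$ on. Summing \eqref{bell}, with equality for the greedy copy and inequality for the other, gives
\begin{equation}\label{couple}
V(\tilde\Q)-V(\Q)\le\bar\theta\sum_i\E[\tau_i].
\end{equation}

Let $S_i(t)$ count the arrivals to queue $i$ before slot $t$. For $t<\tau_i$, none has been served or lost, so $d(\Q(t))\ge S_i(t)$. Suppose that a function $\Phi\ge0$ satisfies, under $\mu$ and at every state,
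\begin{equation}\label{lyap}
\E[\Phi(\Q')]\le\Phi(\Q)-1+(1+\bar\theta)\mathbf 1(d(\Q)<D_0).
\end{equation}
Summing up to $\min\{\tau_i,T\}$ and letting $T\to\infty$ yields
\begin{equation}\label{tau}
\E[\tau_i]\le\Phi(\Q)+(1+\bar\theta)\sum_{t\ge0}\Pr[S_i(t)<D_0].
\end{equation}
The series converges because $i$ is active.

\emph{Step 2: Linear growth.} By \eqref{drift}, $\Phi=V$ satisfies \eqref{lyap} with $D_0=1+\bar\theta$. Apply \eqref{couple} and \eqref{tau} at $\Q=\mathbf0$. They give $V\le C_1$ on the states with at most $M\bar a$ requests, all in active queues. From any $\Q$, serving each content once leads to such a state, at cost at most $M(d(\Q)+\bar\theta)$. Hence $V(\Q)\le C_2(1+d(\Q))$.

\emph{Step 3: Pathwise bound.} Take $\Phi=\sqrt{1+V}$. Concavity and \eqref{drift} give
\[
\E[\Phi(\Q')]-\Phi(\Q)\le\frac{\bar\theta-d(\Q)}{2\sqrt{1+V(\Q)}}.
\]
By Step 2, \eqref{lyap} holds for a suitable $D_0$. The right side of \eqref{couple} is therefore at most $C_3\sqrt{1+d(\Q)}$.

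Let $\Q^-$ be $\Q$ with content $\mu(\Q)$ emptied. By \eqref{mono}, and by \eqref{couple} applied at $\Q^-$, every possible next state $\Q'$ satisfies
\[
V(\Q^-)\le V(\Q')\le V(\Q^-)+C_3\sqrt{1+d(\Q)}.
\]
In particular, $V(\Q^-)\le\E[V(\Q')]$. Together with \eqref{drift}, this shows that almost surely
\[
V(\Q')\le V(\Q)+\bar\theta-d(\Q)+C_3\sqrt{1+d(\Q)}.
\]
Thus there is $D_1$ such that $V(\Q')\le V(\Q)$ whenever $d(\Q)\ge D_1$. Otherwise, $V(\Q')\le C_2(1+D_1+\bar a)$. By induction,
\[
d(\Q(t))\le V(\Q(t))\le C_2(1+d(\Q(0))+D_1+\bar a),
\]
which proves the lemma.

\section*{Appendix G: Proof of Theorem~\ref{thm:order}}
We use the following consequence of Lemma~\ref{lem:bound}. Take a family of triples $(x',y',z')$ with $d(x')\le d(y')$ and $d(y')+d(z')\le D'$, and let $\T$ be the smallest $\mu$-closed set containing it. Suppose that
\begin{equation}\label{large}
N_k>C(1+D')+\bar a\quad\text{for all }k.
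\end{equation}
The greedily controlled copy never holds more than $C(1+D')$ requests. By induction, no request for $u$ is lost in either copy, and $d(y')-d(x')$ is preserved along successors. Moreover, $\mu$ serves $u$ almost surely, since otherwise the requests for $u$ would exceed this bound. Thus $\T$ satisfies assumption (b) of Lemma~\ref{lem:comp}.

\emph{Part 1.} Take $D'=D+\bar a$, choose $N^*$ so that \eqref{large} holds, and generate $\T$ from the $v$-successors of $(x,y,z)$. For each $(x',y',z')\in\T$, there is $i$ with $\kappa(x')=\max\{\kappa(x),i\}$ and $\kappa(y')=\max\{\kappa(y),i\}$. Since $\phi$ is non-decreasing, \eqref{order} gives
\begin{align*}
\phi(\kappa(y'))-\phi(\kappa(x'))&\le\big(\phi(\kappa(y))-\phi(\kappa(x))\big)^+\\
&\le d(y)-d(x)=d(y')-d(x').
\end{align*}
No overflow occurs, so \eqref{index} gives $I(y')\ge I(x')$, and likewise $I(y)\ge I(x)$. The claim follows from \eqref{adv}.

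\emph{Part 2.} Suppose first that the second inequality of \eqref{order} fails. Once all $N_k$ exceed $d(x)+d(y)+2\bar a$, the quantities $I(x)$, $I(y)$, $b$ and $\psi$ do not depend on the counters, and $I(y)<I(x)$. Apply Lemma~\ref{lem:real} with $I(y)<r<I(x)$ and $z=2B$.

It remains to treat $d(x)>d(y)$. Here we choose a companion that forces a long wait. Let $S(t)$ count the arrivals for $u$ before slot $t$. Set $F=c_{u,K}+1$, choose an integer $T>2F+1$, and put $\omega_0=d(x)+(T+1)\bar a+F$. Choose an integer
\begin{equation}\label{Bbig}
B>F+\sum_{t\ge0}\E[(\omega_0-S(t))^+].
\end{equation}
The series converges because $\Pr[A\ne0]>0$. These choices fix the constant $C$ of Lemma~\ref{lem:bound}. Choose an integer
\[
N\ge2B+1+F+C(1+d(y)+\bar a+B),
\]
and use a $(B,F,N)$-companion. Let the counters of $u$ satisfy \eqref{large} with $D'=d(x)+(T+1)\bar a+B$, and normalize $V(\mathbf0)=0$.

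\emph{Step 1: Small queues wait.} Put $\omega=\theta-B-F$ and $w(x')=\min\{G(x',B),0\}$. By \eqref{sep} and \eqref{mono},
\[
G(0,B)=F-c(0)+R(0)-R(B)\le F-B.
\]
Run $\mu$ from $(0,B)$, and let $\tau$ be the first slot in which it serves $u$. Up to this almost surely finite time, the state is $(\hat X_t,B)$ with $I(\hat X_t)\ge d(\hat X_t)=S(t)$. We have $w(\hat X_t)=G(\hat X_t,B)$ for $t<\tau$, and $w(\hat X_\tau)=0$. Iterating \eqref{rec}, and using the boundedness of $w$, we obtain
\[
F-B\ge w(0)\ge-\sum_{t\ge0}\E[(\omega-S(t))^+].
\]
By \eqref{Bbig}, $\omega>\omega_0$. Since $R$ is non-decreasing, \eqref{sep} and \eqref{rec} now give
\begin{equation}\label{wait}
G(x',z')\le I(x')-\omega<0
\end{equation}
whenever $z'\ge B$ and $d(x')\le d(x)+T\bar a$.

\emph{Step 2: Separation of $x$ and $y$.} Let $X_t$ and $Y_t$ evolve from $x$ and $y$ under common arrivals and no service. By \eqref{wait}, the companion is optimal at both $(X_t,B)$ and $(Y_t,B)$ for $1\le t\le T$. Hence
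\begin{multline*}
H(x)-H(y)=c(y)-c(x)+T(d(x)-d(y))\\+\E[V(X_{T+1},B)-V(Y_{T+1},B)].
\end{multline*}
Generate $\T$ from the possible triples $(Y_{T+1},X_{T+1},B)$. On $\T$, the second local state has more requests than the first, so the constant $\ell=-F$ satisfies \eqref{sub}. By Lemma~\ref{lem:comp}, the last expectation is at least $-F$. Therefore
\[
H(x)-H(y)\ge T-2F>1.
\]

\emph{Step 3: Choice of $z$.} By \eqref{wait}, the companion is optimal at $(0\oplus A,z')$ for every $z'\ge B$. So $V(0\oplus A,z')-z'$ does not depend on such $z'$, and $R(z)=R(0)+z$ for $0\le z\le N-B$. By \eqref{mono} and Lemma~\ref{lem:bound},
\[
0\le H(y)-R(0)\le F+C(1+d(y)+\bar a+B).
\]
Hence $z=\lfloor H(y)-R(0)\rfloor+1$ lies in $[1,N-B]$. By \eqref{sep}, $-1\le G(y,z)<0$, and Step 2 gives $G(x,z)>0$.

\section*{Appendix H: Proof of Theorem~\ref{thm:markov}}
Call a queue active if it can receive requests in some state $\xi$. In Appendix A, wait until the chain reaches a prescribed state $\tilde\xi$ before starting the imitation. This adds a finite expected time, so $V_\beta(\Q,\xi)-V_\beta(\mathbf0,\tilde\xi)$ is bounded above uniformly in $\beta$. Together with $V_\beta(\Q,\xi)\ge V_\beta(\mathbf0,\xi)$, this bounds all differences of $V_\beta$, and existence follows as before.

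\emph{Sufficiency.} Appendix B applies with $\xi$ appended to $z$ and expectations conditioned on $\xi$. Irreducibility ensures that all active queues can be filled. By \eqref{index} and \eqref{inc}, condition \eqref{mcrit} makes $I(\cdot,\xi)$ non-decreasing for every $\xi$. Now apply \eqref{adv}, taking for $\T$ all triples with $x\le y$.

\emph{Necessity.} If \eqref{mcrit} fails at $(k,\xi_0)$, then $I(e_k,\xi_0)<I(0,\xi_0)$. For $\eta\in\mathbb R$, choose an integer $B\ge1+|\eta|+\max_\xi b(\xi)$, and use a $(B,F,3B)$-companion with $F=3B-\eta$. Define $R(z,\xi)$ as in Appendix C, and put
\[
\sigma(\xi)=\theta-F+R(B,\xi)-\E_\xi[R(B,\xi')].
\]
As there, $G(x,2B,\xi)=G(x,B,\xi)-B$. Equations \eqref{rec} and \eqref{sig} become
\begin{align*}
G(x,B,\xi)&=I(x,\xi)+B-\sigma(\xi)\\&\quad+\E_\xi[\min\{G(x\oplus A,B,\xi'),0\}],\\
\sigma(\xi)&=b(\xi)+\eta\\&\quad+\E_\xi[\min\{G(0\oplus A,2B,\xi'),0\}].
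\end{align*}
The second gives $\sigma\le B-1$, and the first then gives $G(x,B,\xi)\ge1$. Hence $G(x,2B,\xi)=I(x,\xi)-\sigma(\xi)$, where
\begin{equation}\label{fix}
\sigma(\xi)+\E_\xi[(\sigma(\xi')-I(0\oplus A,\xi'))^+]=b(\xi)+\eta.
\end{equation}

The solution of \eqref{fix} is unique. Indeed, the difference $\Delta$ of two solutions satisfies $\Delta(\xi)=-\E_\xi[\Gamma\Delta(\xi')]$ for a random $\Gamma\in[0,1]$. Suppose that $\Delta\ne0$. At a maximizer of $|\Delta|$, every successor must satisfy $\Delta(\xi')=-\Delta(\xi)$, and so is again a maximizer. All return paths then have even length, contradicting aperiodicity.

Equation \eqref{fix} gives $\sigma\le b+\eta$ and $|\sigma|\le2|\eta|+\max_\xi b(\xi)$. Uniqueness and local boundedness imply that $\sigma$ is continuous in $\eta$. As $\eta\to-\infty$, we have $\sigma(\xi_0)\to-\infty$. As $\eta\to\infty$, each limit point $\rho$ of $\sigma/\eta$ solves $\rho(\xi)+\E_\xi[\rho(\xi')^+]=1$. The same uniqueness argument gives $\rho\equiv1/2$, so $\sigma(\xi_0)\to\infty$.

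We can therefore choose $\eta$ with $I(e_k,\xi_0)<\sigma(\xi_0)<I(0,\xi_0)$. Then $u$ is the only optimal action at $(0,2B,\xi_0)$ and is not optimal at $(e_k,2B,\xi_0)$.

\begin{thebibliography}{9}
\bibitem{deb}
R.~K. Deb and R.~F. Serfozo, ``Optimal control of batch service queues,'' \emph{Adv. Appl. Probab.}, vol.~5, no.~2, pp.~340--361, 1973.

\bibitem{xia}
C.~H. Xia, G.~Michailidis, N.~Bambos, and P.~W. Glynn, ``Optimal control of parallel queues with batch service,'' \emph{Probab. Eng. Inf. Sci.}, vol.~16, no.~3, pp.~289--307, 2002.

\bibitem{gummadi}
R.~Gummadi, ``Optimal control of a broadcasting server,'' in \emph{Proc. IEEE CDC/CCC}, 2009.

\bibitem{huang}
C.~Huang, J.~Zhang, H.~V. Poor, and S.~Cui, ``Delay-energy tradeoff in multicast scheduling for green cellular systems,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~34, no.~5, 2016.

\bibitem{li}
R.~Li, C.~Huang, X.~Qin \emph{et al.}, ``Multicast scheduling over multiple channels: A distribution-embedding deep reinforcement learning method,'' arXiv:2205.09420, 2022.

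\bibitem{sayedana}
B.~Sayedana and A.~Mahajan, ``Counterexamples on the monotonicity of delay optimal strategies for energy harvesting transmitters,'' arXiv:1910.03556, 2019.

\bibitem{zct}
B.~Zhou, Y.~Cui, and M.~Tao, ``Optimal dynamic multicast scheduling for cache-enabled content-centric wireless networks,'' arXiv:1504.04428, 2015.

\bibitem{hetnet}
B.~Zhou, Y.~Cui, and M.~Tao, ``Stochastic content-centric multicast scheduling for cache-enabled heterogeneous cellular networks,'' arXiv:1509.06611, 2015.

\bibitem{crs}
Y.~S. Chow, H.~Robbins, and D.~Siegmund, \emph{Great Expectations: The Theory of Optimal Stopping}. Houghton Mifflin, 1971.
\end{thebibliography}
\end{document}
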